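\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\uphi}{\underline{\phi}}

\begin{document}
\title{Decentralized Composite Optimization with Agent-Specific Regularizers: A Threshold between Two and Three Features per Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Decentralized proximal methods such as \texttt{PMGT-VR} require one regularizer shared by all agents, because an oracle lower bound rules out a dimension-free linear rate when the regularizers differ. This paper asks how much structure private regularizers need in order to escape that bound. The loss is smooth and strongly convex, with condition number $\kappa$. Each private regularizer is an average of unknown convex Lipschitz functions, each applied to at most $s$ publicly known linear features. One iteration queries every unknown function once; communication and computation on known data are unrestricted. For $s=1$ we reach relative accuracy $\epsilon$ in $\cO(\sqrt\kappa\log\frac1\epsilon)$ iterations, which is the optimal rate for the smooth loss alone. For $s=2$, $\cO(\sqrt\kappa\log\frac1\epsilon+\log^4\frac1\epsilon)$ iterations suffice. Both methods use only function values of the private terms, and their bounds involve neither the dimension, nor the number of agents, nor any error-bound constant. For $s=3$ and small $\epsilon$, every randomized algorithm needs more than $\epsilon^{-1/85}$ iterations on some instance with $\kappa=1$, even with subgradient and proximal oracles. In this model, a complexity polylogarithmic in $1/\epsilon$ is therefore possible exactly when $s\le2$.
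\end{abstract}
\begin{IEEEkeywords}
Decentralized optimization, proximal-gradient, agent-specific regularizers, oracle complexity.
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}
\IEEEPARstart{M}{any} problems in learning and control over networks combine a smooth loss with a nonsmooth regularizer. If all agents hold the same regularizer, decentralized methods converge linearly on strongly convex problems \cite{p2d2,arys,dapg}. The \texttt{PMGT-VR} framework of Ye, Xiong and Zhang \cite{pmgt} makes the reason plain. After enough communication the agents act as one machine, and that machine can apply the common proximal mapping.

Often the nonsmooth part is not common. An agent may penalize its own residuals, or have a private cost for the resources that it supplies. The imitated machine then faces a sum of nonsmooth functions whose proximal mapping is unavailable. Alghunaim et al.\ \cite{arys} showed that no dimension-free linear rate is possible in this case, even with unlimited communication between oracle calls. This result is cited in \cite{pmgt} as the reason for sharing the regularizer.

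The impossibility rests on the hard functions of Woodworth and Srebro \cite{ws}. These are sums of simple penalties of linear forms, and they are hard because the forms are hidden in a space of high dimension. In many applications the linear forms are known, and what is private is the shape of the penalty. Examples are coordinatewise penalties and penalties on differences of neighbouring coordinates, with one feature per term. A penalty on the gradient of an image at a pixel, or a generator's cost for active and reactive power, has two. This raises the question that we answer: \emph{if the features are known and the penalties are arbitrary convex black boxes, when is fast convergence possible?}

\subsection{Contributions}
Assume a smooth strongly convex loss, and convex Lipschitz private terms with at most $s$ public features each. We count iterations in the model of \cite{arys}, with one oracle call per term and free communication and computation in between.
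\begin{enumerate}
\item For $s=1$ we obtain the optimal accelerated linear rate (Theorem~\ref{th:one}). The features of different terms may overlap arbitrarily, and each term is evaluated only $\cO(\log\frac1\epsilon)$ times.
\item For $s=2$ the private terms add only $\cO(\log^4\frac1\epsilon)$ iterations (Theorem~\ref{th:two}).
\item For $s=3$ we prove a lower bound polynomial in $1/\epsilon$ (Theorem~\ref{th:three}). It holds for all randomized algorithms, with no linear-span assumption, although no direction is hidden.
\end{enumerate}
To our knowledge, neither the two dimension-free upper bounds nor the threshold between $s=2$ and $s=3$ was known.

\subsection{Related work}
\texttt{PG-EXTRA} \cite{pgextra} and \texttt{NIDS} \cite{nids} accept agent-specific regularizers and have sublinear worst-case guarantees. Linear rates are known under further regularity, such as piecewise linear-quadratic structure \cite{latafat} or, asymptotically, partial smoothness \cite{cks}; see also the recent analysis of Proximal-Tracking \cite{yuanxiao}. Such rates depend on constants of the particular instance.

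The closest upper bound is that of Dong et al.\ \cite{djlpy}. They minimize a sum of $N$ nonsmooth terms of dimension $s$ with $\tilde\cO(sN\log\frac1\epsilon)$ subgradient calls, made one after another. Our results determine for which $s$ such a problem can be solved in polylogarithmically many parallel rounds. Hochbaum and Shanthikumar \cite{hs} minimize separable convex functions over polyhedra with grids whose size depends on the dimension and on subdeterminants. Lower bounds for parallel convex optimization \cite{nem94,bjlls} use hidden directions in high dimension, as \cite{ws} does.

We borrow several ideas. Keeping one model per term is the multicut method \cite{kelley,birge}, and moving only part of the way to the model's minimizer resembles in-out separation \cite{inout}. Univariate convex functions are approximated by bisection in \cite{rote} and to relative error in \cite{halman}. Linear convergence from coarse models is the principle of iterative refinement \cite{akps}. The lower bound encodes pointer chasing \cite{nw} and uses the classical relation between certificates and decision trees \cite{bdw}.

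\subsection{Paper organization}
Section~\ref{sec:form} states the problem and the oracle model. Section~\ref{sec:alg} develops the algorithms, and Section~\ref{sec:main} gives the results. The upper bounds are proved in Section~\ref{sec:analysis} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:conc} concludes. Proofs of the lemmas are in the appendices.

\section{Problem Formulation and Preliminaries}\label{sec:form}
\subsection{Problem Formulation}
A connected network of $m$ agents solves
\begin{equation}\label{eq:prob}
\min_{x\in\RR^d}\ h(x)=f(x)+r(x)+\frac1m\sum_{i=1}^m r_i(x),\qquad
f=\frac1m\sum_{i=1}^m f_i,\qquad r_i(x)=\frac1n\sum_{j=1}^n\phi_{i,j}(B_{i,j}x).
\end{equation}
The loss $f_i$ and the \emph{terms} $\phi_{i,j}$ are private to agent $i$. The rows of $B_{i,j}$ are the \emph{features} of the term.

\begin{assumption}\label{as:f}
The $f_i$ are differentiable, and $f$ is $L$-smooth and $\mu$-strongly convex. The shared regularizer $r$ is closed, proper, convex and known to all agents.
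\end{assumption}
\begin{assumption}\label{as:phi}
Each $\phi_{i,j}:\RR^s\to\RR$ is convex and $G$-Lipschitz. Each $B_{i,j}\in\RR^{s\times d}$ has operator norm at most $1$ and is known to all agents.
\end{assumption}
\begin{assumption}\label{as:R}
The agents know $L$, $\mu$, $G>0$, a point $x^0\in\operatorname{dom}r$, and a number $R>0$ with $\norm{x^0-x^*}\le R$, where $x^*$ minimizes $h$.
\end{assumption}
The $f_i$ need not be convex. A term with fewer than $s$ features is padded with zero rows. We put $\kappa=L/\mu$ and $h^*=h(x^*)$. For $0<\epsilon\le\frac12$, a point $x$ is an \emph{$\epsilon$-solution} if
\begin{equation}\label{eq:eps}
h(x)-h^*\le\epsilon\,\big(h(x^0)-h^*+GR\big).
\end{equation}

\textbf{Oracle model.} As in \cite{ws}, the oracle of a term $\phi$ takes a point $y$ and a step $\eta>0$. It returns $\phi(y)$, a subgradient at $y$, and $\argmin_{y'}\{\phi(y')+\frac1{2\eta}\norm{y'-y}^2\}$. In one \emph{iteration}, every agent evaluates $\nabla f_i$ at most once and calls the oracle of each of its terms at most once. The agents may then communicate, and compute on the data they have, without limit. If $n=1$ and the features are orthonormal, this is one gradient and one proximal call per agent, as in \cite{arys}.

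\subsection{Notation}
We index the $N=mn$ terms by a single letter $b$, and drop it when we discuss one term. We write $[p]=\{1,\dots,p\}$. Norms are Euclidean, and $|I|$ is the length of an interval $I$. A \emph{node} of a term is a point at which it has been evaluated.

\subsection{Preliminaries}
\textbf{Accelerated proximal gradient.} Our inner solver is the standard method of \cite{tseng}, written so that it also returns an affine minorant. In Algorithm~\ref{alg:apg}, $q$ is a known closed proper convex function, $\psi$ is a known finite convex function, and $x\in\operatorname{dom}q$. The tangent in line 4 exists by the sum rule for subdifferentials.

\begin{algorithm}[H]
\caption{$\texttt{APG}(q,\psi,x)$}\label{alg:apg}
\begin{algorithmic}[1]
\STATE Set $z^0=u^0=x$ and $T=\lceil7\sqrt\kappa\rceil$.
\FOR{$t=1,\dots,T$}
\STATE $\alpha_t=\frac2{t+1}$, \ $\tilde x^t=(1-\alpha_t)u^{t-1}+\alpha_tz^{t-1}$, \ $z^t=\argmin_z\{\ip{\nabla f(\tilde x^t),z}+q(z)+\psi(z)+\frac Lt\|z-z^{t-1}\|^2\}$.
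\STATE Choose a tangent $\Lambda^t$ of $\psi$ at $z^t$ such that $z^t$ is still the minimizer when $\Lambda^t$ replaces $\psi$.
\STATE $u^t=(1-\alpha_t)u^{t-1}+\alpha_tz^t$.
\ENDFOR
\STATE {\bf Output:} $u^T$ and $\bar\Lambda=\sum_t\frac{2t}{T(T+1)}\Lambda^t$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:apg}
For every $x'$, \ $(f+q+\psi)(u^T)\le(f+q+\bar\Lambda)(x')+\frac\mu{20}\norm{x'-x}^2$.
\end{lemma}

\section{Algorithm Development}\label{sec:alg}
\subsection{The General Framework}
Both algorithms are model-based proximal-gradient (\texttt{MPG}) methods and work in \emph{phases}. In a phase, each term is evaluated at a few points, and the values are published and turned into an explicit convex model. The average of the models is a regularizer that all agents share, so \texttt{APG} applies to it.

A model that is uniformly accurate would need polynomially many values. We use two weaker kinds of accuracy, and each of them disposes of one dimension.

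\textbf{Moving part of the way.} Let $y_0$ be the current point. To make a fixed fraction of the progress available at a point $y$, we only need one node on the far half of the segment from $y_0$ to $y$. Convexity does the rest. Along a ray from $y_0$, nodes at geometrically growing distances are therefore enough.

\textbf{Relative error.} Let $\ell\le\phi$ be the affine minorant that the current dual solution assigns to the term. Errors proportional to $\phi-\ell$ add up to a fraction of the duality gap. Along a line, such relative accuracy costs polylogarithmically many values.

\texttt{MPG-1} uses the first device and \texttt{MPG-2} uses both. Theorem~\ref{th:three} shows that nothing can dispose of a third dimension.

\subsection{MPG-1 and MPG-2}
\textbf{One feature.} Term $b$ works on the interval $Y_b=[B_bx^0-R,\,B_bx^0+R]$, which contains $B_bx^*$. It keeps a \emph{mesh}, that is, a partition of $Y_b$ into dyadic \emph{cells} whose endpoints are nodes. Let $\bar\phi_b$ be the piecewise linear interpolant on the mesh, with value $+\infty$ outside $Y_b$. It is convex, satisfies $\bar\phi_b\ge\phi_b$, and can only decrease when a cell is bisected.

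In phase $k$ the term has a centre $y^k=B_bx^k$ and a radius $\rho^k>0$. For a point $t$ and a cell $I$, put
\[
w_k(t)=\rho^k+|t-y^k|,\qquad w_k(I)=\min_{t\in I}w_k(t).
\]
The cell is \emph{long} in phase $k$ if $w_k(I)<8|I|$. The model of the term is
\begin{equation}\label{eq:psi}
\psi_b(y)=\tfrac12\big[\bar\phi_b(y-\varrho_b(y))+\bar\phi_b(y+\varrho_b(y))\big],\qquad \varrho_b(y)=\tfrac34\rho_b^k+|y-y_b^k|.
\end{equation}
The average $\frac12[\bar\phi(y-\varrho)+\bar\phi(y+\varrho)]$ is jointly convex, and it is nondecreasing in $\varrho\ge0$. Hence $\psi_b$ is a closed convex majorant of $\phi_b$. The radius grows after a large move and shrinks slowly, which gives the mesh time to catch up.

\begin{algorithm}[H]
\caption{\texttt{MPG-1}}\label{alg:one}
\begin{algorithmic}[1]
\STATE For each $b$, set $\rho_b^0=R$, split $Y_b$ into $16$ equal cells, and evaluate $\phi_b$ at their endpoints.
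\FOR{$k=0,1,\dots$}
\STATE In parallel for each $b$, repeat $52$ times: if the mesh has a long cell, bisect a shortest long cell.
\STATE Form $\psi_b$ by \eqref{eq:psi}. Let $x^{k+1}$ be the point returned by $\texttt{APG}\big(r+\frac1N\sum_b\psi_b(B_b\,\cdot),\,0,\,x^k\big)$.
\STATE Set $\rho_b^{k+1}=\varrho_b(B_bx^{k+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Two features.} Let $\delta=\epsilon GR/6$ and $Y_b=B_bx^0+[-R,R]^2$. Let $q$ be $r$ plus the indicator function of the ball $\{\norm{x-x^0}\le R\}$. Each term keeps an affine function $\ell_b$ such that
\begin{equation}\label{eq:minor}
\norm{\nabla\ell_b}\le G\qquad\text{and}\qquad\ell_b\le\phi_b\ \text{ on }Y_b .
\end{equation}
Fix a term, and put $g=\phi-\ell$ and $y_0=Bx^k$. The term is \emph{sampled} as follows. Evaluate it at $y_0$. Take the vertical segments across $Y$ whose horizontal offset from $y_0$ is $0$ or $\pm2^j\delta/(4G)$, for $j=0,1,\dots$. Start with each whole segment as an interval. Accept an interval if the values of $g+\delta$ at its endpoints and midpoint are within a factor $1.04$ of one another. Otherwise treat both halves in the same way.

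Let $\bar\phi$ be the supremum of all affine functions that have slope of norm at most $G$ and lie below $\phi$ at the nodes. It is convex and $G$-Lipschitz, it satisfies $\bar\phi\ge\phi$, and it equals $\phi$ at the nodes. With $\bar g=\bar\phi-\ell$, the model is
\begin{equation}\label{eq:lower}
\uphi=\ell+\underline g,\qquad
\underline g(y)=\max\Big\{0,\ \frac{\bar g\big(\frac{y_0+y}2\big)-\delta}{0.55}-g(y_0)\Big\}.
\end{equation}

\begin{algorithm}[H]
\caption{\texttt{MPG-2}}\label{alg:two}
\begin{algorithmic}[1]
\STATE For each $b$, let $\ell_b$ be the constant $\phi_b(B_bx^0)-\sqrt2\,GR$.
\FOR{$k=0,1,\dots$}
\STATE In parallel for each $b$, sample $\phi_b$ and form $\uphi_b$ by \eqref{eq:lower}.
\STATE Let $(\hat x,\bar\Lambda)=\texttt{APG}\big(q,\,\frac1N\sum_b\uphi_b(B_b\,\cdot),\,x^k\big)$.
\STATE Write each $\Lambda^t$ as $\frac1N\sum_b\ell_b^t(B_b\,\cdot)$ with $\ell_b^t$ a tangent of $\uphi_b$. Set $\ell_b=\sum_t\frac{2t}{T(T+1)}\ell_b^t$.
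\STATE Set $x^{k+1}=(x^k+\hat x)/2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}
\subsection{Main Results}
All constants in this section are universal.

\begin{theorem}\label{th:one}
Let Assumptions~\ref{as:f}--\ref{as:R} hold with $s=1$. Then \texttt{MPG-1} satisfies
\[
h(x^k)-h^*\le\Big(1-\frac1{33}\Big)^k\big(h(x^0)-h^*+GR\big).
\]
It finds an $\epsilon$-solution in $\cO(\sqrt\kappa\log\frac1\epsilon)$ iterations, using $\cO(\log\frac1\epsilon)$ values of each term.
\end{theorem}

\begin{theorem}\label{th:two}
Let Assumptions~\ref{as:f}--\ref{as:R} hold with $s=2$. Then \texttt{MPG-2} finds an $\epsilon$-solution in $\cO(\sqrt\kappa\log\frac1\epsilon+\log^4\frac1\epsilon)$ iterations, using only values of the terms.
\end{theorem}

\begin{theorem}\label{th:three}
For every sufficiently small $\epsilon$ there is a family of instances that satisfy Assumptions~\ref{as:f}--\ref{as:R}, have the same public data, and have $s=3$, $n=1$, $\kappa=1$, $r=0$ and $m,d\le1/\epsilon$, with the following property. Every randomized algorithm that performs at most $\epsilon^{-1/85}$ iterations fails to output an $\epsilon$-solution, with probability more than $1/3$, on some member of the family. This remains true if, within each iteration, every agent may make $\epsilon^{-1/170}$ adaptive calls to its own oracle.
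\end{theorem}

\begin{remark}[Communication]
An iteration can be carried out by one pass up and one pass down a breadth-first tree, so it takes at most twice the diameter in rounds. It moves one gradient and one number per term. If the agents use the same features, $B_{i,j}=B_j$, we may treat $\frac1m\sum_i\phi_{i,j}$ as one term, and an iteration is one averaging of $d+n$ numbers. For agent-specific coordinatewise regularizers, Theorem~\ref{th:one} thus gives a linear rate with messages of size $\cO(d)$.
\end{remark}

\begin{remark}[What is not counted]
The proximal step in \texttt{APG} is an explicit convex program built from $r$ and the models. We assume that it is solved exactly, and we do not count its arithmetic cost. We also assume exact aggregation, as opposed to approximate gossip.
\end{remark}

\subsection{Comparison to existing algorithms}
Table~\ref{tab} summarizes the known bounds. The rate of Theorem~\ref{th:one} matches the classical lower bound $\Omega(\sqrt\kappa\log\frac1\epsilon)$ for minimizing $f$ alone in high dimension \cite{ny}. So private terms with one public feature cost only a constant factor in iterations. This does not contradict \cite{arys,ws}. It shows that their lower bound comes from hiding the features.

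Theorem~\ref{th:three} identifies a second obstacle, which survives when all features are public. Because $m,d\le1/\epsilon$, it also excludes bounds that are polylogarithmic in $m$, $d$ and $1/\epsilon$ jointly. In particular, the sequential calls of \cite{djlpy} cannot be arranged into polylogarithmically many rounds once $s\ge3$.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Source & Nonsmooth part & Iterations\\ \hline
\texttt{DAPG} \cite{dapg} & shared & $\cO(\sqrt\kappa\log\frac1\epsilon)$\\ \hline
\cite{arys,ws} & private, hidden features & at least polynomial in $1/\epsilon$\\ \hline
\cite{djlpy} & private, $s$ public features per term & $\tilde\cO(sN\log\frac1\epsilon)$ (one call at a time)\\ \hline
Theorem~\ref{th:one} & private, $s=1$ & $\cO(\sqrt\kappa\log\frac1\epsilon)$\\ \hline
Theorem~\ref{th:two} & private, $s=2$ & $\cO(\sqrt\kappa\log\frac1\epsilon+\log^4\frac1\epsilon)$\\ \hline
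Theorem~\ref{th:three} & private, $s=3$ & more than $\epsilon^{-1/85}$\\ \hline
\end{tabular}
\caption{Worst-case oracle rounds with unrestricted communication. The bound of \cite{djlpy} concerns the sum of the nonsmooth terms.}\label{tab}
\end{table}

\section{Convergence Analysis}\label{sec:analysis}
\subsection{Convergence analysis: A sketch}
For \texttt{MPG-1} we show that $52$ bisections per phase keep the mesh fine enough, however the centre moves. A fine mesh lets the model realize a fixed fraction of the step towards $x^*$. For \texttt{MPG-2} we show that $\uphi$ lies below $\phi$ and yet controls $\phi$ at midpoints. The duality gap then contracts in every phase.

\subsection{Properties of the models}
The first two lemmas concern one term in \texttt{MPG-1}.

\begin{lemma}\label{lem:mesh}
Throughout phase $k$, every cell $I$ of the mesh satisfies $w_k(I)\ge4|I|$.
\end{lemma}

\begin{lemma}\label{lem:compare}
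Let $\theta=1/32$. Let $\bar\phi$ be the interpolant after line 3 of phase $k$, and put $v^k=\frac12[\bar\phi(y^k-\rho^k)+\bar\phi(y^k+\rho^k)]$. If $v^k$ is finite, then for every $y^*\in Y$,
\[
\psi\big(y^k+\theta(y^*-y^k)\big)\le(1-\theta)v^k+\theta\phi(y^*).
\]
\end{lemma}

The next lemma concerns one term in \texttt{MPG-2}.

\begin{lemma}\label{lem:plane}
Suppose that \eqref{eq:minor} holds and $y_0\in Y$. Sampling takes $\cO(\log^3\frac1\epsilon)$ values. The model $\uphi$ is convex and $G$-Lipschitz, and for all $y\in Y$,
\[
\ell(y)\le\uphi(y)\le\phi(y),\qquad g\Big(\frac{y_0+y}2\Big)\le0.55\,\big(g(y_0)+\underline g(y)\big)+\delta .
\]
\end{lemma}

\subsection{Proofs of Theorems \ref{th:one} and \ref{th:two}}
\begin{proof}[Proof of Theorem~\ref{th:one}]
Define
\[
V^k=(f+r)(x^k)+\frac1N\sum_bv_b^k-h^* .
\]
Since $v_b^k\ge\phi_b(y_b^k)$, we have $V^k\ge h(x^k)-h^*\ge\frac\mu2\|x^k-x^*\|^2$. The endpoints of $Y_b$ are nodes, so $V^0\le h(x^0)-h^*+GR$.

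Suppose that $V^k$ is finite. Let $\Psi=f+r+\frac1N\sum_b\psi_b(B_b\,\cdot)$ be the model objective of phase $k$. It is finite at $x^k$. Bisection only lowers the interpolants, so $V^{k+1}\le\Psi(x^{k+1})-h^*$. Apply Lemma~\ref{lem:apg} with $x'=x^k+\theta(x^*-x^k)$. Then use the convexity of $f+r$ and Lemma~\ref{lem:compare} with $y^*=B_bx^*$. This gives
\[
V^{k+1}\le\Psi(x')-h^*+\frac{\mu\theta^2}{20}\|x^k-x^*\|^2\le\Big(1-\theta+\frac{\theta^2}{10}\Big)V^k\le\Big(1-\frac1{33}\Big)V^k .
\]
The initialization takes $17$ iterations, and each phase takes at most $52+\lceil7\sqrt\kappa\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Condition \eqref{eq:minor} holds at the start, and Lemma~\ref{lem:plane} shows that line 5 preserves it. All iterates lie in $\operatorname{dom}q$, so their features lie in the squares $Y_b$. At the start of phase $k$, put
\[
\Lambda=\frac1N\sum_b\ell_b(B_b\,\cdot),\qquad D^k=\min(f+q+\Lambda),\qquad\Delta^k=h(x^k)-D^k .
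\]
By \eqref{eq:minor}, $D^k\le h^*$, so $\Delta^k\ge h(x^k)-h^*$. The initial $\ell_b$ is at least $\phi_b(B_bx)-3GR$ for every $x\in\operatorname{dom}q$. Hence $\Delta^0\le h(x^0)-h^*+3GR$.

Let $F=f+q+\Lambda-D^k\ge0$ and $\underline h=f+q+\frac1N\sum_b\uphi_b(B_b\,\cdot)$. On $\operatorname{dom}q$,
\[
h-D^k=F+\frac1N\sum_bg_b(B_b\,\cdot),\qquad\underline h-D^k=F+\frac1N\sum_b\underline g_b(B_b\,\cdot)\ge0 .
\]
Since $F$ is convex and nonnegative, Lemma~\ref{lem:plane} gives
\begin{equation}\label{eq:primal}
h(x^{k+1})-D^k\le0.55\,\big(\Delta^k+\underline h(\hat x)-D^k\big)+\delta .
\end{equation}

Let $x'$ minimize $f+q+\bar\Lambda$, whose minimum is $D^{k+1}$. Strong convexity and \eqref{eq:minor} give $\frac\mu2\|x'-x^k\|^2\le h(x^k)-D^{k+1}$. Write $a=D^{k+1}-D^k$. By Lemma~\ref{lem:apg},
\[
0\le\underline h(\hat x)-D^k\le a+0.1\,(\Delta^k-a).
\]
In particular $a\ge-\Delta^k/9$. Substituting into \eqref{eq:primal} and subtracting $a$, we obtain
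\[
\Delta^{k+1}\le0.605\,\Delta^k-0.505\,a+\delta\le\tfrac23\Delta^k+\delta .
\]
Thus $\Delta^k\le(2/3)^k\Delta^0+3\delta$, and $\lceil\log_{3/2}(6/\epsilon)\rceil$ phases yield \eqref{eq:eps}. Each phase takes $\cO(\sqrt\kappa+\log^3\frac1\epsilon)$ iterations.
\end{proof}

\section{The Lower Bound}\label{sec:lower}
A term with three features can store a table of signs on the facets of a cone. At the apex the term is inactive, and nothing indicates which facet will matter later. We connect such tables by public inequalities, so that solving the problem amounts to following a chain of pointers.

\subsection{The hard instance}
Let $K\ge256$ be a power of two, and put
\[
Q=K^4,\qquad\lambda=24\log_2K<K,\qquad p=K^{19},\qquad H=K^{10}/2 .
\]
Let $\mathbb V=\mathbb F_Q^6$. It has $K^{24}=2^\lambda$ points, and we fix a bijection $\chi:\mathbb V\to\{\pm1\}^\lambda$. The space has more than $Q^5>\lambda p$ directions of lines. Choose $\lambda p$ of them, indexed by $(l,j)\in[\lambda]\times[p]$.

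An \emph{entry} is a tuple $e=(k,v,l,j)$ with \emph{layer} $k\in[K]$ and $v\in\mathbb V$. Its \emph{block} $b(e)$ is the pair formed by $k$ and the line through $v$ in direction $(l,j)$. Every block has $Q$ entries, which we number by $t(e)\in[Q]$. A \emph{table} assigns a sign $\sigma_e\in\{\pm1\}$ to every entry. It \emph{encodes} the path $v_1=0,v_2,\dots,v_{K+1}$ in $\mathbb V$ if
\begin{equation}\label{eq:encode}
\chi_l(v_{k+1})\sum_{j=1}^p\sigma_{(k,v_k,l,j)}\ge H\qquad\text{for all }k\in[K],\ l\in[\lambda].
\end{equation}
The entries $(k,v_k,l,j)$ are said to be \emph{on the path}.

For $t\in[Q]$ and $c=\pm1$, define
\[
P(t,c)=(1,u,u^2)\ \text{ with }u=4t+c,\qquad\nu(t,c)=(4-\omega^2,\,2\omega,\,-1)\ \text{ with }\omega=4t-c .
\]
The inner product of two such vectors is $4-(u-\omega)^2$. Therefore, for $t'\ne t$ and any sign $c'$,
\begin{equation}\label{eq:inner}
\ip{\nu(t,c),P(t,c)}=0,\qquad\ip{\nu(t,-c),P(t,c)}=4,\qquad-16Q^2\le\ip{\nu(t',c'),P(t,c)}\le0 .
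\end{equation}

The vector $x$ has the following coordinates: a triple $y_b\in\RR^3$ for each block; scalars $\xi_{e,\beta}$ and $a_{k,v,l,\beta}$ for $\beta=\pm1$; scalars $\pi_{k,v}$ for $k\in[K+1]$; and one scalar $z$. Each block has the \emph{hidden term}
\[
\phi_b(y_b)=\max\Big\{0,\ \max_{e:\,b(e)=b}\ip{\nu(t(e),\sigma_e),y_b}\Big\}.
\]
The remaining terms are public. There is one for each of the following inequalities, and it equals the amount by which that inequality is violated:
\begin{align}
\xi_{e,\beta}&\le\ip{\nu(t(e),c),y_{b(e)}}-c\,\beta\,a_{k,v,l,\beta}&&\text{for all }e=(k,v,l,j)\text{ and }\beta,c=\pm1,\tag{A}\\
0&\le a_{k,v,l,\beta}&&\text{for all }k,v,l,\beta,\text{ each listed $p$ times},\tag{B}\\
\pi_{k+1,v'}&\le\pi_{k,v}+\textstyle\sum_{l,j}\xi_{(k,v,l,j),\chi_l(v')}&&\text{for all }k\in[K]\text{ and }v,v'\in\mathbb V,\tag{C}\\
\pi_{1,0}&\le0,\qquad1-\chi_1(v)z\le\pi_{K+1,v}&&\text{for all }v\in\mathbb V.\tag{D}
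\end{align}
Each public term is a function of one feature of unit norm. There are at most $K^{45}$ entries and $K^{49}$ inequalities (C), so $N,d\le K^{50}$. We have $\norm{\nu(t,c)}\le50Q^2$, and an inequality (C) has $\lambda p+2\le K^{20}$ coefficients equal to $\pm1$. So all terms are $G$-Lipschitz with $G=K^{10}$.

Let $S(x)$ be the sum of all terms. Give one term to each of $m=N$ agents, and set
\[
R=K^{23},\qquad\mu=\frac1{2NR^2},\qquad f_i(x)=\frac\mu2\norm x^2,\qquad x^0=0,\qquad h(x)=\frac\mu2\norm x^2+\frac{S(x)}N .
\]

\begin{lemma}\label{lem:hard}
Suppose that the table encodes a path, and let $o=\chi_1(v_{K+1})$. Then $S(x)\ge1-oz$ for every $x$. Moreover, $S$ vanishes at a point of norm at most $R$.
\end{lemma}

\begin{lemma}\label{lem:local}
With a suitable choice of subgradients, every oracle call to a hidden term can be answered by adaptively reading at most $101$ signs of its block.
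\end{lemma}

\subsection{Proof of Theorem \ref{th:three}}
\begin{proof}
Let $K$ be the largest power of two with $K^{84}\le1/\epsilon$. For small $\epsilon$ we have $K-1\ge\epsilon^{-1/85}$. It is therefore enough to consider $K-1$ iterations, with at most $\sqrt K$ calls per term in each. The family consists of all tables that encode a path.

\emph{An $\epsilon$-solution reveals $o$.} By Lemma~\ref{lem:hard}, $h^*\le\mu R^2/2=1/(4N)$, and hence $\norm{x^*}\le R$. Also $h(0)-h^*\le GR$, because $S/N$ is $G$-Lipschitz. So an $\epsilon$-solution has error at most $2\epsilon GR\le2K^{-51}<3/(4N)$. A point with $oz\le0$ has $h(x)\ge1/N$, and so its error is at least $3/(4N)$. Thus every $\epsilon$-solution has $oz>0$.

\emph{A random table.} Draw $v_2,\dots,v_{K+1}$ independently and uniformly from $\mathbb V$. Given the path, draw the signs independently. The sign of $(k,v_k,l,j)$ has mean $K^{-9}\chi_l(v_{k+1})$, and every sign off the path is uniform. The left side of \eqref{eq:encode} then has mean $2H$. By Hoeffding's inequality, the table fails to encode the path with probability at most $K\lambda e^{-H^2/(2p)}=K\lambda e^{-K/8}=o(1)$ as $K\to\infty$.

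\emph{An ideal experiment.} Fix the random bits of the algorithm. By Lemma~\ref{lem:local} we may view its calls as reads of signs, with at most $101K^{3/2}$ reads per block in total. We may assume that no sign is read twice. Call a read in layer $k$ \emph{early} if it occurs in an iteration $\tau<k$. The ideal experiment differs from the real one only in that every early read returns a fresh uniform sign.

The law of layer $k$ depends only on $v_k$ and $v_{k+1}$. So in the ideal experiment, the answers of iterations $1,\dots,\tau$ are independent of $v_{\tau+2},\dots,v_{K+1}$. This has two consequences.

First, the output after $K-1$ iterations is independent of $v_{K+1}$. It satisfies $oz>0$ with probability at most $1/2$.

Second, the positions of the early reads in layer $k$ are independent of $v_k$. Indeed, they are determined by the answers of iterations $1,\dots,k-2$ and by early answers from the same block. Each such read is therefore on the path with probability $1/|\mathbb V|$. A layer has $\lambda p|\mathbb V|/Q$ blocks. Summing over the layers, the expected number of early reads on the path is at most $101K^{5/2}\lambda p/Q$.

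\emph{Comparison.} Given the path and the previous answers, a read has the same law in both experiments unless it is early and on the path. In that case the Kullback--Leibler divergence of the ideal law from the real one is $-\frac12\ln(1-K^{-18})\le K^{-18}$. By the chain rule, the joint laws of path and answers satisfy
\[
\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le101K^{5/2}\,\frac{\lambda p}Q\,K^{-18}=\frac{101\lambda}{\sqrt K}=o(1).
\]
By Pinsker's inequality, $oz>0$ has probability at most $1/2+o(1)$ in the real experiment. Now average over the algorithm's random bits, and condition on the table encoding the path. For large $K$, the probability of an $\epsilon$-solution is below $2/3$. The same must hold for some fixed table in the family.
\end{proof}

\begin{remark}
The hidden terms act on disjoint triples of coordinates, and all other terms are public. With one call per iteration, the bound therefore also holds for two agents. The first has an unknown regularizer, separable over triples and accessed through its full proximal mapping. The second has a known polyhedral regularizer.
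\end{remark}

\section{Conclusion}\label{sec:conc}
We studied strongly convex composite problems whose private regularizers consist of convex Lipschitz terms with public features. With unrestricted communication and computation, the number of oracle rounds is governed by the number of features per term. One feature allows the optimal linear rate, two allow a polylogarithmic complexity, and three force a polynomial one. We do not know whether a truly linear rate is possible for $s=2$. The exponent $1/85$ has not been optimized, and the correct exponent for each $s\ge3$ is open.

\appendices
\section{Proofs of Lemmas \ref{lem:apg}, \ref{lem:mesh}, and \ref{lem:compare}}
\begin{proof}[Proof of Lemma~\ref{lem:apg}]
Let $\Phi=f+q+\psi$. We have $u^t-\tilde x^t=\alpha_t(z^t-z^{t-1})$ and $L\alpha_t/2\le L/t$. Smoothness and convexity give
\[
\Phi(u^t)\le(1-\alpha_t)\Phi(u^{t-1})+\alpha_t\Big[f(\tilde x^t)+\ip{\nabla f(\tilde x^t),z^t-\tilde x^t}+(q+\Lambda^t)(z^t)+\frac Lt\|z^t-z^{t-1}\|^2\Big].
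\]
As a function of $z^t$, the bracket is $(2L/t)$-strongly convex, and it is evaluated at its minimizer. It is therefore at most
\[
(f+q+\Lambda^t)(x')+\frac Lt\big(\|x'-z^{t-1}\|^2-\|x'-z^t\|^2\big).
\]
Multiply the inequality by $t(t+1)/2$ and sum over $t$. The claim follows from $2L/T^2\le\mu/20$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mesh}]
The update $\rho^{k+1}=\frac34\rho^k+|y^{k+1}-y^k|$ implies
\begin{equation}\label{eq:drift}
\rho^{k+1}\ge\tfrac34\rho^k,\qquad|y^{k+1}-y^k|\le\rho^{k+1},\qquad w_{k+1}(I)\ge w_k(I)-\tfrac14\rho^k .
\end{equation}

\emph{Step 1.} Suppose that a cell $I$ is long in the $\tau$ consecutive phases $k,\dots,k+\tau-1$, and that it stays in the mesh throughout them. We claim that
\begin{equation}\label{eq:wait}
\rho^k\le8|I|\,2^{-\tau}.
\end{equation}
In these phases the algorithm bisects $52\tau$ distinct cells, each of them long at the time and no longer than $I$. We bound the number of such cells.

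A cell of length $\zeta$ can be long in phase $t$ only if $\rho^t<8\zeta$ and the cell is within distance $8\zeta$ of $y^t$. For each dyadic length $\zeta\le|I|$, split those of the $\tau$ phases that have $\rho^t<8\zeta$ into maximal runs of consecutive phases. By \eqref{eq:drift}, the centres of a run lie in an interval of length at most $\sum_{t\in\text{run}}\rho^t$. So at most $18+\sum_{t\in\text{run}}\rho^t/\zeta$ cells of length $\zeta$ are long during the run.

A run can start in phase $k$ only if $\rho^k/8<\zeta\le|I|$. This allows at most $1+\log_2(8|I|/\rho^k)$ lengths. A run can start in a later phase $t$ only if $\rho^t<8\zeta\le\rho^{t-1}$, which by \eqref{eq:drift} allows at most one length. Finally, for each $t$, the sum of $\rho^t/\zeta$ over dyadic lengths $\zeta>\rho^t/8$ is less than $16$. Altogether,
\[
52\tau\le18\big(\tau+\log_2(8|I|/\rho^k)\big)+16\tau,
\]
which is \eqref{eq:wait}.

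\emph{Step 2.} We use induction on the phase $k'$. Subcells inherit the bound, so it is enough to treat a cell $I$ that is in the mesh at the start of phase $k'$ and is long. No cell is long in phase $0$.

Let $k_0,\dots,k'$ be the longest stretch of phases, ending at $k'$, at the start of each of which $I$ is in the mesh and long. Then $k_0\ge1$, and $I$ is not long in phase $k_0-1$. If $I$ was present at the start of that phase, this holds by maximality. If it was created in that phase, the induction hypothesis for its parent gives $w_{k_0-1}(I)\ge8|I|$.

Since $\rho^{k_0-1}\le w_{k_0-1}(I)$, \eqref{eq:drift} gives $w_{k_0}(I)\ge\frac34\cdot8|I|=6|I|$. For $k_0\le k<k'$, Step 1 gives $\rho^k\le8|I|2^{-(k'-k)}$. Hence
\[
w_{k'}(I)\ge w_{k_0}(I)-\tfrac14\sum_{k=k_0}^{k'-1}\rho^k\ge6|I|-2|I|=4|I|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Write $\rho=\rho^k$. After a translation and a reflection, $y^k=0$ and $y^*\ge0$. Put $e=\rho$ if $y^*\ge3\rho$, and $e=-\rho$ otherwise. In both cases $y^*-e\ge w_k(y^*)/2$. By Lemma~\ref{lem:mesh}, a cell containing $y^*$ has length at most $w_k(y^*)/4$. Its left endpoint $c$ is therefore a node in $[\frac{e+y^*}2,y^*]$.

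Consider the line through $(e,\bar\phi(e))$ and $(y^*,\phi(y^*))$. Since $\phi(e)\le\bar\phi(e)$, it lies above $\phi(c)=\bar\phi(c)$ at $c$. By the convexity of $\bar\phi$, it lies above $\bar\phi$ on $[e,c]$. Let $p_1=e+2\theta(y^*-e)\in[e,c]$ and $p_2=(1-\theta)(-e)+\theta e$. Then
\[
\bar\phi(p_1)\le(1-2\theta)\bar\phi(e)+2\theta\phi(y^*),\qquad\bar\phi(p_2)\le(1-\theta)\bar\phi(-e)+\theta\bar\phi(e).
\]
Averaging gives $\frac12[\bar\phi(p_1)+\bar\phi(p_2)]\le(1-\theta)v^k+\theta\phi(y^*)$.

The midpoint of $p_1$ and $p_2$ is $\theta y^*$. Half of their distance is $\frac{15}{16}\rho+\theta y^*$ if $e=\rho$, and $\frac{15}{16}\rho-\theta y^*$ if $e=-\rho$. In the second case $y^*<3\rho$. So in both cases the half-distance is at least $\frac34\rho+\theta y^*=\varrho(\theta y^*)$. The symmetric average of $\bar\phi$ is nondecreasing in the half-distance, and the claim follows.
\end{proof}

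\section{Proof of Lemma \ref{lem:plane}}
\begin{proof}
The function $g$ is convex, $2G$-Lipschitz, and nonnegative on $Y$.

\emph{Number of values.} On a segment of length $2R$, the function $g+\delta$ first decreases and then increases. So $\ln(g+\delta)$ has total variation at most $2\ln(1+4GR/\delta)$. A rejected interval carries variation at least $\ln1.04$. Hence there are $\cO(\log\frac1\epsilon)$ rejected intervals at each depth. Every interval of length at most $0.02\,\delta/G$ is accepted, so there are $\cO(\log\frac1\epsilon)$ depths. The number of segments is also $\cO(\log\frac1\epsilon)$.

\emph{Accuracy on the segments.} Take an accepted interval, and let $\gamma$ be the least of its three values of $g+\delta$. Extrapolating from the midpoint, convexity gives $g+\delta\ge0.96\,\gamma$ on the interval. The convex function $\bar g$ equals $g$ at the endpoints, so $\bar g+\delta\le1.04\,\gamma$ on the interval. Thus, on every segment,
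\begin{equation}\label{eq:seg}
\bar g\le1.1\,g+0.1\,\delta .
\end{equation}

\emph{Accuracy at midpoints.} Move the origin to $y_0$ and let $y=(y_1,y_2)\in Y$. We claim that
\begin{equation}\label{eq:mid}
\bar g(y/2)\le0.55\,\big(g(0)+g(y)\big)+\delta .
\end{equation}
If $|y_1|\ge\delta/(4G)$, then $\alpha y$ lies on one of the segments for some $\alpha\in(\frac12,1]$. Use convexity, $\bar g(0)=g(0)\ge0$, and \eqref{eq:seg}:
\begin{align*}
\bar g(y/2)&\le\Big(1-\frac1{2\alpha}\Big)g(0)+\frac1{2\alpha}\Big[1.1\big((1-\alpha)g(0)+\alpha g(y)\big)+0.1\,\delta\Big]\\
&\le0.55\,\big(g(0)+g(y)\big)+0.1\,\delta .
\end{align*}
If $|y_1|<\delta/(4G)$, then $y'=(0,y_2/2)$ lies on the segment with offset $0$, within distance $\delta/(8G)$ of $y/2$. Both $g$ and $\bar g$ are $2G$-Lipschitz. So \eqref{eq:seg} gives $\bar g(y/2)\le1.1\,g(y/2)+0.625\,\delta$, and \eqref{eq:mid} follows from the convexity of $g$.

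\emph{The model.} By \eqref{eq:lower} and \eqref{eq:mid}, $0\le\underline g\le g$ on $Y$. The last inequality of the lemma follows from \eqref{eq:lower} and $g\le\bar g$. Finally, $\uphi$ is the maximum of $\ell$ and a convex function whose subgradients lie in $\frac1{11}\nabla\ell+\frac{10}{11}\partial\bar\phi$. It is therefore convex and $G$-Lipschitz.
\end{proof}

\section{Proofs of Lemmas \ref{lem:hard} and \ref{lem:local}}
\begin{proof}[Proof of Lemma~\ref{lem:hard}]
\emph{The lower bound on $S$.} Fix $k$ and $l$, and put $\beta=\chi_l(v_{k+1})$ and $a=a_{k,v_k,l,\beta}$. For $e=(k,v_k,l,j)$, inequality (A) with $c=\sigma_e$ shows that $\xi_{e,\beta}$ is at most
\[
(\text{the violation of that inequality})+\phi_{b(e)}(y_{b(e)})-\sigma_e\beta a .
\]
By \eqref{eq:encode}, $0\le\beta\sum_j\sigma_e\le p$. So $-a\beta\sum_j\sigma_e\le p\max\{0,-a\}$, which is the total violation of the $p$ copies of (B).

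Add these bounds over $j$, $l$ and $k$. Add also (C) for each pair $(v_k,v_{k+1})$, and (D) for $\pi_{1,0}$ and for $v_{K+1}$, each with its violation. The variables $\xi$ and $\pi$ cancel. Distinct entries on the path lie in distinct blocks, so no term of $S$ is used twice. We obtain $1-oz\le S(x)$.

\emph{A zero of $S$.} Choose the coordinates as follows.
\begin{itemize}
\item Set $z=o$.
\item For each entry $e$ on the path, set $y_{b(e)}=P(t(e),\sigma_e)$. Set $y_b=0$ for all other blocks.
\item Set $a_{k,v,l,\beta}=2$ if $v=v_k$ and $\beta\ne\chi_l(v_{k+1})$. Set it to $0$ otherwise.
\item Give each $\xi_{e,\beta}$ the largest value that (A) allows.
\item Set $\pi_{k,v_k}=0$, and set $\pi_{k,v}=2H-16Q^2k$ for $v\ne v_k$. The latter value is at least $2$.
\end{itemize}
By \eqref{eq:inner}, every hidden term vanishes. Inequalities (A), (B) and (D) hold by construction. It remains to check (C).

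Let $e=(k,v_k,l,j)$. If $\beta=\chi_l(v_{k+1})$, then $\xi_{e,\beta}=\min\{0,4\}=0$. Otherwise
\[
\xi_{e,\beta}=\min\{-2\sigma_e\beta,\ 4+2\sigma_e\beta\}=-2\sigma_e\beta,
\]
and $\sum_j\xi_{e,\beta}\ge2H$ by \eqref{eq:encode}. So for $v=v_k$, the right side of (C) is $0$ if $v'=v_{k+1}$, and at least $2H$ otherwise. In both cases (C) holds.

Now let $v\ne v_k$. At most one of the chosen lines through $v$ contains $v_k$. The corresponding $\xi$ lies in $[-16Q^2,0]$ by \eqref{eq:inner}, and all other $\xi_{(k,v,l,j),\beta}$ are $0$. The right side of (C) is thus at least $2H-16Q^2(k+1)$, which is at least $\pi_{k+1,v'}$ for every $v'$.

All coordinates have absolute value at most $K^{10}$. The number of nonzero ones is at most $(3K+1)|\mathbb V|+5K\lambda p+K\lambda+1\le K^{26}$. Hence the norm is at most $K^{23}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Write $\sigma_t$, $t\in[Q]$, for the signs of the block, and put $\nu_t=\nu(t,\sigma_t)$.

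\emph{Values and subgradients.} For fixed $y$, the number $\ip{\nu_t,y}$ is a polynomial of degree at most two in $\omega_t=4t-\sigma_t$, and $\omega_t$ increases with $t$. If the polynomial is convex, the maximum over $t$ is attained at $1$ or $Q$. Otherwise it is attained at the $t$ for which $4t$ is closest to the vertex of the parabola, or at a neighbour of that $t$. So there is a set $I(y)$ of at most three indices, independent of the signs, on which the maximum is always attained. Reading these signs gives $\phi(y)$ and a subgradient.

\emph{Certificates for the proximal point.} Let $y'$ be the proximal point for the query $(y,\eta)$. The subgradient $(y-y')/\eta$ at $y'$ is a convex combination of those vectors among $0,\nu_1,\dots,\nu_Q$ that attain the maximum at $y'$. By Carath\'eodory's theorem, four of them suffice. Their signs, together with the signs on $I(y')$, form a \emph{certificate} of size at most $7$. Any table that agrees with the certificate has the same value and the same subgradient at $y'$, and hence the same proximal point. It follows that two certificates for different proximal points must disagree in some sign.

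\emph{Reading a certificate.} While the proximal point is not determined by the signs read so far, take any table consistent with them and read all positions of its certificate. If that certificate is for a wrong point, the step reads a new position of the true table's certificate. After $7$ such steps the answer is determined. If it is for the right point, the step reads a new position of every still consistent certificate for a wrong point. After $7$ such steps none of these remains consistent, since the true table satisfies none of them. The procedure thus stops within $14$ steps, after at most $98$ reads. With the three reads above, the total is at most $101$.
\end{proof}
\end{document}
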